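\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear]{natbib}
\usepackage[width=6.25in,height=8.5in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\G}{\mathbb G}
\newcommand{\band}{\mathcal T_\delta}
\newcommand{\cc}{\mathfrak c}

\begin{document}

\title{\bf On the Convergence Rate of Basis Expansions for Functional Snippets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Functional snippets reveal a covariance function only on a band around the diagonal. The main theorem of Lin, Wang and Zhong states that, over any identifiable and bounded sequentially compact family, penalized least squares recovers the whole function with squared error $O_P(p^{4\alpha+2}/n+\kappa_p^2)$. We show that this theorem is false, so that no proof of it at full strength exists. It fails for Gaussian data and a convex compact family of analytic covariance functions, and it fails there for every estimator. We then give a short proof of a corrected theorem. The correction involves one stability constant, and it returns the stated rate when that constant is bounded. For bounded families of continuous functions we also prove consistency and a rate on the band, and we show that identifiability and compactness imply no rate at all on the whole square.
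\end{abstract}

\section{Introduction}

In many longitudinal studies each subject is followed for only a fraction $\delta<1$ of the period of interest $[0,1]$. The resulting data, called functional snippets, give direct information on the covariance function $\gamma_0$ only in the band $\band=\{(s,t)\in[0,1]^2:|s-t|\le\delta\}$. The remaining values must be extrapolated.

Several kinds of structure have been used for this purpose. \citet{DP} assume finite rank and analytic eigenfunctions, \citet{DHHK} assume linear predictability, and \citet{LW} take the correlation to be parametric. \citet{WP} characterize the completions of a partially specified covariance and estimate a canonical one by solving inverse problems. \citet{LWZ}, henceforth LWZ, ask only that $\gamma_0$ lie in a family that has a compactness property and whose members are determined by their values on $\band$. Their main result, Theorem 2, gives a rate for a basis expansion estimator that is nearly parametric when $\gamma_0$ is smooth. Their Theorem 3 extends it to misspecified families. \citet{XXY} study a variant of the estimator nonasymptotically, under a stronger identifiability condition. All references to statements of LWZ are to the arXiv version.

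Our aim was a simpler proof of the theorem of LWZ at full strength. This cannot be achieved, because the theorem is false. Identifiability and compactness can make extrapolation continuous, but the original proof needs it to be Lipschitz. The distinction is familiar in numerical analysis, where continuation of a bounded analytic function retains only a fractional power of the accuracy of the data \citep{DT,Tref}. We are not aware of an earlier counterexample to the theorem.

This paper makes three contributions. First, we give counterexamples that satisfy every hypothesis of LWZ, with a true covariance function that does not depend on the sample size (Theorem \ref{thm:false}). Second, we prove a corrected theorem, which needs only one comparison of objective values and one variance bound (Theorem \ref{thm:rate}). Third, for bounded families we establish two conclusions that need no stability assumption, namely consistency on the square and a rate on the band (Theorem \ref{thm:bounded}).

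The tools are classical. The upper bounds use the basic inequality of least squares \citep{vdG}. The lower bounds use the testing arguments of Le Cam and Assouad \citep[see][Chapter 2]{Tsy}. Passing to a fixed parameter by random signs and Fatou's lemma is the method of individual lower bounds; see \citet{AL} and \citet[Chapter 3]{GKKW}. \citet{DP} already used locally supported functions to build covariances that agree on a band, and our second counterexample starts from that idea.

\section{Methodology}

Fix $\delta\in(0,1)$ and $m\ge2$. We observe the pairs $(T_{ij},Y_{ij})$, where
\[
Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad i=1,\ldots,n,\quad j=1,\ldots,m.
\]
The $X_i$ are independent copies of a measurable process $X$ on $[0,1]$ with mean $\mu_0$ and covariance $\gamma_0$. The errors are i.i.d.\ with mean zero and variance $\sigma^2$. Each subject has a reference time $R_i\in[\delta/2,1-\delta/2]$, given which the $T_{ij}$ are i.i.d.\ in $[R_i-\delta/2,R_i+\delta/2]$. These designs are i.i.d.\ across subjects. Processes, errors and designs are mutually independent. As in the theory of LWZ, $\mu_0$ is known, and the raw covariances are $\Gamma_{ijk}=\{Y_{ij}-\mu_0(T_{ij})\}\{Y_{ik}-\mu_0(T_{ik})\}$.

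Write $\|\cdot\|$ for the Lebesgue $L^2$ norm on $[0,1]$ or $[0,1]^2$, and $(u\otimes v)(s,t)=u(s)v(t)$. An \emph{analytic $(\alpha,\beta)$-basis}, where $\alpha,\beta\ge0$, is an orthonormal basis $\{\phi_k\}$ of $L^2(0,1)$ made of analytic functions such that, for some $C\ge1$,
\[
\|\phi_k\|_\infty\le Ck^\alpha,\qquad \|\phi_k^{(r)}\|\le Ck^{\beta r}\quad(r=1,2).
\]
The Fourier basis $\phi_1=1$, $\phi_{2k}(t)=\sqrt2\cos(2\pi kt)$, $\phi_{2k+1}(t)=\sqrt2\sin(2\pi kt)$ has $(\alpha,\beta)=(0,1)$. Let $V_p$ be the span of $\{\phi_k\otimes\phi_l:k,l\le p\}$, let $\Pi_p$ be the orthogonal projection onto $V_p$, and put $\kappa_p=\|\gamma_0-\Pi_p\gamma_0\|$.

Given a family $\mathcal C$ of covariance functions and nonrandom $p=p_n$ and $\lambda=\lambda_n\ge0$, the estimator $\hat\gamma$ of LWZ minimizes
\[
Q(f)=\frac1{nm(m-1)}\sum_{i=1}^n\sum_{j\ne k}\{\Gamma_{ijk}-f(T_{ij},T_{ik})\}^2+\lambda J(f)
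\]
over $\mathcal C_p=\mathcal C\cap V_p$. Here $J(f)=\frac12\iint(f_{ss}^2+2f_{st}^2+f_{tt}^2)$. Our results apply to any measurable minimizer. One exists whenever $\mathcal C_p$ is nonempty and compact, as it is in the counterexamples.

\section{Theory}

A family $\mathcal C$ is \emph{$\band$-identifiable} if no two distinct members agree on $\band$. It is \emph{bounded sequentially compact} (BSC) if each $L^2$-bounded sequence in $\mathcal C$ has a subsequence that converges pointwise to a member of $\mathcal C$. Throughout, the basis is an analytic $(\alpha,\beta)$-basis. We keep the labels of LWZ for their conditions.
\begin{description}[labelwidth=1cm,leftmargin=1.2cm]
\item[A.1] For some positive constants, $\cc_1\le f_R\le\cc_2$ and $\cc_3\le f_{T|R}\le\cc_4$ on the intervals specified above, where $f_R$ and $f_{T|R}$ are the densities of $R_i$ and of $T_{ij}$ given $R_i$.
\item[B.1] $\mathcal C$ is $\band$-identifiable and BSC, and $\gamma_0\in\mathcal C$.
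\item[B.2] $\E\|X\|^4<\infty$.
\item[B.3] $p^{8\alpha+4}=o(n)$ and $\lambda=o(n^{-1/2}p^{2\alpha-4\beta-3/2})$.
\end{description}
Theorem 2 of LWZ asserts that these conditions imply
\begin{equation}\label{eq:LWZ}
\|\hat\gamma-\gamma_0\|^2=O_P\Big(\frac{p^{4\alpha+2}}n+\kappa_p^2\Big).
\end{equation}
Their Theorem 3 assumes only that $\gamma_0$ is within distance $\eta\ge0$ of some $\tilde\gamma\in\mathcal C$, and adds $\eta^2$ to the rate.

\subsection{Counterexamples}

Condition B.1 does not ensure that $\mathcal C_p$ contains a good approximation to $\gamma_0$, or even that it is nonempty. To show that the failure of \eqref{eq:LWZ} is not due to an omission of this kind, we use families with stronger properties.

\begin{definition}
A family $\mathcal C$ of $C^\infty$ periodic covariance functions is \emph{regular} if it is $\band$-identifiable, is compact in the supremum norm, and satisfies $\Pi_p\mathcal C\subset\mathcal C$ for all $p$ in the Fourier basis.
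\end{definition}

Uniform convergence implies pointwise convergence, so every regular family is BSC.

\begin{example}[Analytic balls]\label{ex:ball}
For $0<\tau<1$, let $\mathcal A_\tau$ consist of all covariance functions $\sum_{j,l}c_{jl}\phi_j\otimes\phi_l$ whose Fourier coefficients satisfy $|c_{jl}|\le\tau^{\max(j,l)}$. This family is convex and regular. Indeed, $|\phi_j(z)|\le\sqrt2e^{\pi j|\mathrm{Im}\,z|}$ and $|c_{jl}|\le\tau^{(j+l)/2}$, so the series converge uniformly on a complex neighbourhood of $[0,1]^2$, and uniformly over the family. The members are therefore analytic, which gives identifiability. A diagonal argument on the coefficients gives compactness. Finally, $\Pi_p$ preserves the coefficient bounds and nonnegative definiteness.
\end{example}

\begin{theorem}\label{thm:false}
Fix any $\delta\in(0,1)$, any $m\ge2$ and any design satisfying A.1. Let $X$ be centred Gaussian with covariance $\gamma_0$, and let the errors be standard normal.
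\begin{enumerate}[label=\textup{(\roman*)}]
\item For each $\tau\in(0,1)$ there is $\zeta=\zeta(\tau,\delta)<1$ with the following property. For every sequence of estimators $\check\gamma_n$ there is $\gamma_0\in\mathcal A_\tau$ such that $\|\check\gamma_n-\gamma_0\|^2$ is not $O_P(n^{-z})$ for any $z>\zeta$. Moreover, $\zeta\to0$ as $\tau\to1$.
\item For each positive sequence $r_n\to0$ there is a regular family $\mathcal C$ with the following property. For every sequence of estimators $\check\gamma_n$ there is $\gamma_0\in\mathcal C$ such that $\|\check\gamma_n-\gamma_0\|^2$ is not $O_P(r_n)$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Theorems 2 and 3 and Corollary 2(i) of LWZ are false.
\end{corollary}

To see this, take the Fourier basis, $\mathcal C=\mathcal A_\tau$, $p=\lceil\log n/\log(1/\tau)\rceil$, and any $\lambda$ allowed by B.3. In the model of Theorem \ref{thm:false}, all four conditions hold for every $\gamma_0\in\mathcal A_\tau$, and
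\[
\kappa_p^2\le\sum_{j>p}(2j-1)\tau^{2j}=O(p/n^2).
\]
So \eqref{eq:LWZ} would give $\|\hat\gamma-\gamma_0\|^2=O_P\{(\log n)^2/n\}$ for every $\gamma_0\in\mathcal A_\tau$, contrary to part (i). Their Theorem 3 contains \eqref{eq:LWZ} as the case $\eta=0$. Their Corollary 2(i) asserts the rate $n^{-r/(r+1)}$ for periodic $\gamma_0$ of Sobolev smoothness $r$, with $p\asymp n^{1/(2r+2)}$. This contradicts part (i) for any integer $r\ge2$ with $r/(r+1)>\zeta$.

\subsection{Corrected Rate}

Let $\nu$ be the law of $(T_{11},T_{12})$, and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. The density of $\nu$ is the symmetric function $f_\nu(s,t)=\int f_R(r)f_{T|R}(s|r)f_{T|R}(t|r)\,\mathrm dr$. Under A.1,
\begin{equation}\label{eq:density}
\cc_1\cc_3^2\min\{1-\delta,\,s,\,1-t,\,\delta-(t-s)\}\le f_\nu(s,t)\le\cc_4^2\qquad(s\le t).
\end{equation}
Hence $\nu$ has support $\band$, and $\|f\|_\nu\le\cc_4\|f\|$.

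Choose a nonrandom comparison function $g=g_n\in\mathcal C_p$, and put $d=\|g-\gamma_0\|$. The usual choice is $g=\Pi_p\gamma_0$ when this lies in $\mathcal C$, and then $d=\kappa_p$.

\begin{definition}
The \emph{stability constant} $K=K_n$ is the least number $K\ge1$ such that
\begin{equation}\label{eq:K}
\|f-g\|^2\le K\|f-g\|_\nu^2\qquad\text{for all }f\in\mathcal C_p.
\end{equation}
\end{definition}

This constant is always finite, since analyticity makes $\|\cdot\|_\nu$ a norm on the finite-dimensional space $V_p$.

\begin{theorem}\label{thm:rate}
Let $\mathcal C$ be any family. Assume A.1, B.2, B.3 and $d=O(1)$. If $K^2p^{8\alpha+4}=o(n)$, then
\[
\|\hat\gamma-\gamma_0\|^2=O_P\Big(K^2\frac{p^{4\alpha+2}}n+Kd^2\Big).
\]
\end{theorem}

When $K$ is bounded, the growth condition is already part of B.3, and we recover the conclusions of LWZ.

\begin{corollary}\label{cor:rate}
Assume A.1, B.2 and B.3.
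\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose that $\|\tilde\gamma-\gamma_0\|\le\eta$, that $g=\Pi_p\tilde\gamma$ lies in $\mathcal C$, and that $K=O(1)$. Then $\|\hat\gamma-\gamma_0\|^2=O_P(p^{4\alpha+2}/n+\kappa_p^2+\eta^2)$.
\item If $p$ is fixed, $\mathcal C_p$ is nonempty and $\gamma_0\in\mathcal C$ is continuous, then \eqref{eq:LWZ} holds.
\end{enumerate}
\end{corollary}

Part (i) follows from $d\le\|\Pi_p(\tilde\gamma-\gamma_0)\|+\kappa_p\le\eta+\kappa_p$. For part (ii), take $g=\gamma_0$ if $\kappa_p=0$, and any fixed $g\in\mathcal C_p$ otherwise.

\begin{example}[Seasonal processes]
Fix an integer $N>1/\delta$, and let $\mathcal C$ consist of the continuous covariance functions with period $1/N$ in each argument. This family contains functions of infinite rank and is preserved by the Fourier projections. Let $I$ be the interval of length $1/N$ centred at $1/2$. By \eqref{eq:density}, $f_\nu\ge c>0$ on $I^2$. Thus $\|f-g\|^2=N^2\iint_{I^2}(f-g)^2\le N^2c^{-1}\|f-g\|_\nu^2$ for $f,g\in\mathcal C$, and Corollary \ref{cor:rate}(i) applies.
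\end{example}

\begin{remark}
The proof in LWZ uses both hypotheses on $g$ and $K$ in Corollary \ref{cor:rate}(i). It assumes $\Pi_p\tilde\gamma\in\mathcal C$ tacitly, and its Claim 4 seeks to derive $K=O(1)$ from B.1. The compactness argument in that claim holds both $p$ and the radius $\|f-g\|$ fixed, but the resulting constant is then treated as independent of them. For $\mathcal A_\tau$ the constant can grow exponentially. In the notation of the Appendix, take $p=2k+1$ and $g=\Pi_p\gamma_\theta$, and obtain $f$ by reversing the sign $\theta_k$. Then \eqref{eq:sizes} gives $K\ge\rho^{-2k}/(8k+2)^2$, where $\rho<1$.
\end{remark}

\begin{remark}
Besides omitting that step, our proof simplifies the original in two ways. It uses only $Q(\hat\gamma)\le Q(g)$, so there is no localization on a sphere and no need for $\mathcal C_p$ to be convex. Also, the separate variance calculations in Claims 3 and 4 of LWZ all become instances of one inequality, \eqref{eq:var}.
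\end{remark}

\subsection{Bounded Families}

The same argument gives two conclusions that do not involve $K$.

\begin{theorem}\label{thm:bounded}
Assume A.1, and let the members of $\mathcal C$ be continuous and bounded in absolute value by a common constant $M$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If B.1--B.3 hold and $d\to0$, then $\|\hat\gamma-\gamma_0\|\to0$ in probability.
\item If $\sup_t\E X(t)^4<\infty$, then for any sequences $p$ and $\lambda$,
\[
\|\hat\gamma-\gamma_0\|_\nu^2=O_P\Big\{\frac{p^2}n+d^2+\lambda J(g)\Big\}.
\]
\end{enumerate}
\end{theorem}

Since $\hat\gamma\in\mathcal C_p$, the existence of $g$ with $d\to0$ is necessary for consistency. Such a $g$ exists for every member of a regular family when $p\to\infty$. Theorem \ref{thm:false}(ii) therefore shows that part (i) cannot be improved to any rate valid for all these families. Part (ii) shows that, under a uniform moment bound and with a small enough penalty, the rate \eqref{eq:LWZ} does hold in the design norm when $d=\kappa_p$, even with $p^2$ in place of $p^{4\alpha+2}$.

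\section*{Appendix: Technical Proofs}

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and put $\Theta=\{-1,1\}^{\mathbb N}$. Let $(T_1,T_2,\Gamma)$ be distributed as $(T_{11},T_{12},\Gamma_{112})$. For a scalar-, vector- or matrix-valued function $W$ of this triple, put
\[
\G W=\frac1{nm(m-1)}\sum_{i=1}^n\sum_{j\ne k}W(T_{ij},T_{ik},\Gamma_{ijk})-\E W(T_1,T_2,\Gamma).
\]
If the function $W$ depends on the data, it is held fixed in this expectation. For nonrandom $W$, independence between subjects and Jensen's inequality within a subject give
\begin{equation}\label{eq:var}
\E|\G W|^2\le n^{-1}\E|W|^2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:false}]
In both parts we build perturbations that are much smaller on the band than on the square, and apply Claim \ref{claim:test} below. Fix $0<s_0<t_0<1$ with $t_0-s_0>\delta$.

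(i) Let $u(t)=\cos^2\pi(t-s_0)$ and $v(t)=\cos^2\pi(t-t_0)$. On $[0,1]^2$ the function $u\otimes v$ equals $1$ only at $(s_0,t_0)\notin\band$, so $\rho=\max_{\band}u\otimes v$ lies in $(0,1)$. With $w_k=(1-\tau^2)\tau^{2k+1}/4$, define the covariance functions
\[
\gamma_\theta=\sum_{k\ge1}w_k\,(u^k+\theta_kv^k)\otimes(u^k+\theta_kv^k),\qquad\theta\in\Theta.
\]
The function $u^k+\theta_kv^k$ has norm at most $2$ and lies in the span of $\phi_1,\ldots,\phi_{2k+1}$. So the coefficients of $\gamma_\theta$ satisfy
\[
|c_{jl}|\le\sum_{k:\,2k+1\ge\max(j,l)}4w_k\le\tau^{\max(j,l)},
\]
and $\gamma_\theta\in\mathcal A_\tau$.

Since $\theta_k^2=1$, we have $\gamma_\theta=\bar\gamma+\sum_k\theta_kh_k$, where $\bar\gamma$ does not depend on $\theta$ and $h_k=w_k(u^k\otimes v^k+v^k\otimes u^k)$. Both terms of $h_k$ are nonnegative, and
\[
\|u^k\otimes v^k\|=\int_0^1\cos^{4k}(\pi t)\,\mathrm dt=2^{-4k}\binom{4k}{2k}\ge\frac1{4k+1}.
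\]
Hence
\begin{equation}\label{eq:sizes}
\sup_{\band}|h_k|\le2w_k\rho^k,\qquad\|h_k\|\ge\frac{w_k}{4k+1}.
\end{equation}
Put $n_k=\lceil(\tau^2\rho)^{-2k}/k\rceil$ and $\zeta=\log(\tau^2)/\log(\tau^2\rho)$. Then $0<\zeta<1$, and $\zeta\to0$ as $\tau\to1$. By \eqref{eq:sizes}, $n_k\sup_{\band}h_k^2\to0$. Also, for some $c>0$ and every $z>\zeta$,
\[
n_k^z\|h_k\|^2\ge c\,k^{-2-z}(\tau^2\rho)^{-2k(z-\zeta)}\to\infty.
\]
Claim \ref{claim:test} now supplies the required $\gamma_0=\gamma_\theta$.

(ii) Let $u,v\ge0$ be nonzero $C^\infty$ functions with compact supports in $(0,1)$, concentrated so near $s_0$ and $t_0$ that $h=u\otimes v+v\otimes u$ vanishes on $\band$. Choose increasing integers $n_k$ with $4^kr_{n_k}\to0$, and put
\[
\epsilon_k=3^{-k}/n_k,\qquad h_k=\epsilon_k+2^{-k}h,\qquad
\gamma_\theta=1+u\otimes u+v\otimes v+\sum_{k\ge1}\theta_kh_k.
\]
Each $\gamma_\theta$ is a covariance function, because $|\sum_k\theta_k\epsilon_k|\le1$ and $|\sum_k\theta_k2^{-k}|\le1$.

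Let $\mathcal C=\{\Pi_p\gamma_\theta:1\le p\le\infty,\ \theta\in\Theta\}$, where $\Pi_\infty$ is the identity. This family is preserved by every $\Pi_p$. The Fourier series of $u$ and $v$ converge uniformly, so $\mathcal C$ is a continuous image of the compact space $(\mathbb N\cup\{\infty\})\times\Theta$. It is thus compact in the supremum norm.

For identifiability there are three cases. Two members with finite indices $p$ are analytic, so they are equal if they agree on $\band$. Among members with $p=\infty$, the value $\gamma_\theta(0,0)=1+\sum_k\theta_k\epsilon_k$ determines $\theta$, since $\sum_{l>k}\epsilon_l<\epsilon_k$. Finally, $t\mapsto\gamma_\theta(t,t)$ is constant near $0$ but not on $[0,1]$, so $\gamma_\theta$ agrees on $\band$ with no analytic function. Hence $\mathcal C$ is regular.

We have $n_k\sup_{\band}h_k^2=n_k\epsilon_k^2\to0$ and $\|h_k\|^2/r_{n_k}\ge\|h\|^2/(4^kr_{n_k})\to\infty$. Claim \ref{claim:test} completes the proof.
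\end{proof}

\begin{claim}\label{claim:test}
In the model of Theorem \ref{thm:false}, let $\gamma_\theta=\bar\gamma+\sum_k\theta_kh_k$, $\theta\in\Theta$, be continuous covariance functions, with $\sum_k\|h_k\|_\infty<\infty$. Put $b_k=\sup_{\band}|h_k|$, and suppose that $n_k\to\infty$ and $n_kb_k^2\to0$. Then for any estimators $\check\gamma_n$ there is $\theta\in\Theta$ with
\[
\limsup_{k\to\infty}\prob_\theta\big(\|\check\gamma_{n_k}-\gamma_\theta\|\ge\|h_k\|\big)\ge\tfrac12.
\]
\end{claim}

\begin{proof}
Call the displayed probability $q_k(\theta)$, and let $\theta'$ be $\theta$ with its $k$th sign reversed. Given the times, one subject's observations are centred normal, with covariance matrix $\Sigma$ under $\theta$ and $\Sigma'$ under $\theta'$. The errors ensure that $\Sigma'\succeq I$. All pairs of times lie in $\band$, so $|\Sigma-\Sigma'|\le2mb_k$. The eigenvalues $x_j$ of $(\Sigma')^{-1/2}(\Sigma-\Sigma')(\Sigma')^{-1/2}$ therefore satisfy $\sum_jx_j^2\le4m^2b_k^2$. For large $k$ we have $|x_j|\le1/2$, and the Kullback--Leibler divergence between the two normal laws is
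\[
\tfrac12\sum_j\{x_j-\log(1+x_j)\}\le\tfrac12\sum_jx_j^2\le2m^2b_k^2.
\]
The times have the same law under $\theta$ and $\theta'$. By Pinsker's inequality $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$, the two laws of a sample of $n_k$ subjects are within $mb_k\sqrt{n_k}$ in total variation.

Since $\|\gamma_\theta-\gamma_{\theta'}\|=2\|h_k\|$, no estimate is at distance less than $\|h_k\|$ from both. Hence $q_k(\theta)+q_k(\theta')\ge1-mb_k\sqrt{n_k}$. Let $\pi$ be the law of independent fair signs, which is invariant under $\theta\mapsto\theta'$. The $q_k$ are Borel functions bounded by $1$, so Fatou's lemma gives
\[
\int\limsup_kq_k\,\mathrm d\pi\ge\limsup_k\int q_k\,\mathrm d\pi\ge\tfrac12.
\]
Thus $\limsup_kq_k(\theta)\ge1/2$ for some $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Put $Z=X-\mu_0$. By independence, $\E(\Gamma\mid T_1,T_2)=\gamma_0(T_1,T_2)$ and
\begin{equation}\label{eq:moment}
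\E(\Gamma^2\mid T_1=s,T_2=t)=\E\big[\{Z(s)^2+\sigma^2\}\{Z(t)^2+\sigma^2\}\big].
\end{equation}
So $\E\Gamma^2\le\cc_4^2\,\E(\|Z\|^2+\sigma^2)^2<\infty$ by \eqref{eq:density} and B.2. As $\|g\|=O(1)$, also $\E(\Gamma-g)^2=O(1)$.

Let $\Delta=\hat\gamma-g$. Expanding $Q(\hat\gamma)\le Q(g)$ gives
\[
\|\Delta\|_\nu^2\le2\langle\gamma_0-g,\Delta\rangle_\nu-\G(\Delta^2)+2\G\{(\Gamma-g)\Delta\}+\lambda\{J(g)-J(\hat\gamma)\}.
\]
The first term on the right is at most $\frac12\|\Delta\|_\nu^2+2\cc_4^2d^2$, so
\begin{equation}\label{eq:basic}
\tfrac12\|\Delta\|_\nu^2\le2\cc_4^2d^2+|\G(\Delta^2)|+2|\G\{(\Gamma-g)\Delta\}|+\lambda\{J(g)-J(\hat\gamma)\}.
\end{equation}

The nonnegative quadratic form $J$ is at most $2C^4p^{4\beta}$ on each of the $p^2$ orthonormal basis elements of $V_p$. Bounding its largest eigenvalue by its trace, we get
\[
J(g)-J(\hat\gamma)\le2\{J(g)J(\Delta)\}^{1/2}\le4C^4p^{4\beta+2}\|g\|\,\|\Delta\|.
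\]
Let $\mathbf z=(\phi_k(T_1)\phi_l(T_2))_{k,l\le p}\in\mathbb R^{p^2}$. Then $|\mathbf z|\le C^2p^{2\alpha+1}$, and $\Delta(T_1,T_2)=\mathbf a^\top\mathbf z$ with $|\mathbf a|=\|\Delta\|$. By the Cauchy--Schwarz inequality, \eqref{eq:basic} implies
\begin{equation}\label{eq:master}
\tfrac12\|\Delta\|_\nu^2\le2\cc_4^2d^2+A\|\Delta\|^2+B\|\Delta\|,
\end{equation}
where, by \eqref{eq:var} and B.3,
\begin{align*}
A&=|\G(\mathbf z\mathbf z^\top)|=O_P(p^{4\alpha+2}n^{-1/2}),\\
B&=2|\G\{(\Gamma-g)\mathbf z\}|+4C^4\lambda p^{4\beta+2}\|g\|=O_P(p^{2\alpha+1}n^{-1/2}).
\end{align*}

The growth condition gives $KA\le1/4$ with probability tending to one. On that event, \eqref{eq:K} and \eqref{eq:master} yield $\|\Delta\|^2\le8\cc_4^2Kd^2+4KB\|\Delta\|$, and hence
\[
\|\Delta\|^2\le16(\cc_4^2Kd^2+K^2B^2).
\]
The theorem follows from $\|\hat\gamma-\gamma_0\|\le\|\Delta\|+d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
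The derivations of \eqref{eq:basic} and \eqref{eq:master} did not involve $K$. We now also have $\|\Delta\|_\infty\le2M$.

(i) By B.3, $A$ and $B$ are $o_P(1)$. So \eqref{eq:master} and $d\to0$ give $\|\hat\gamma-\gamma_0\|_\nu\to0$ in probability. It suffices to show that $f_j\in\mathcal C$ and $\|f_j-\gamma_0\|_\nu\to0$ imply $\|f_j-\gamma_0\|\to0$.

By BSC, each subsequence of $(f_j)$ has a further subsequence converging pointwise to some $f\in\mathcal C$. By bounded convergence, it converges to $f$ in both norms. Thus $f=\gamma_0$ holds $\nu$-almost everywhere, hence on $\band$ by continuity, and hence everywhere by identifiability.

(ii) Let $\boldsymbol\psi$ be the vector of values at $(T_1,T_2)$ of an $L^2(\nu)$-orthonormal basis of $V_p$, so that $\E|\boldsymbol\psi|^2=p^2$. Both \eqref{eq:moment} and $g$ are now uniformly bounded. Therefore \eqref{eq:var} gives
\[
|\G\{(\Gamma-g)\Delta\}|\le B'\|\Delta\|_\nu,\qquad B'=|\G\{(\Gamma-g)\boldsymbol\psi\}|=O_P(pn^{-1/2}).
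\]

For the quadratic term we use the symmetrization and contraction inequalities \citep[Lemma 6.3 and Theorem 4.12]{LT} in the following form. If the $U_i$ are i.i.d., the $\xi_i$ are independent fair signs independent of them, and $H$ is a uniformly separable class of measurable functions bounded by $b$, then
\[
\E\sup_{f\in H}\Big|\frac1n\sum_if(U_i)^2-\E f(U_1)^2\Big|\le8b\,\E\sup_{f\in H}\Big|\frac1n\sum_i\xi_if(U_i)\Big|.
\]
Take $H=\{f\in V_p:\|f\|_\infty\le2M,\ \|f\|_\nu\le r\}$ and $U_i=(T_{ij},T_{ik})$. By the Cauchy--Schwarz inequality in the basis $\boldsymbol\psi$, the expectation on the right is at most $rpn^{-1/2}$. Averaging over $j\ne k$ gives $\E\sup_{f\in H}|\G(f^2)|\le16Mrpn^{-1/2}$.

Set $r=Dpn^{-1/2}$ for a constant $D>0$. With probability at least $1-64M/D$, the last supremum is at most $r^2/4$. On that event, either $\|\Delta\|_\nu\le r$, or $r\Delta/\|\Delta\|_\nu\in H$ and so $|\G(\Delta^2)|\le\|\Delta\|_\nu^2/4$. In the second case \eqref{eq:basic} gives
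\[
\tfrac14\|\Delta\|_\nu^2\le2\cc_4^2d^2+2B'\|\Delta\|_\nu+\lambda J(g).
\]
Since $D$ is arbitrary, $\|\Delta\|_\nu^2=O_P\{p^2/n+d^2+\lambda J(g)\}$. Finally, $\|\hat\gamma-\gamma_0\|_\nu\le\|\Delta\|_\nu+\cc_4d$.
\end{proof}

\end{document}
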